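\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\KL}{KL}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\grad}{\nabla}

\begin{document}

\title[Optimal constants in tangent differential privacy]{Optimal constants in tangent differential privacy for the Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a risk function with gradient bound $R$, entropic regularization at inverse temperature $\beta$ is known to give tangent differential privacy with bound $2\beta R$ in the Wasserstein-2 distance. We show that the factor $2$ is not optimal, and we find the optimal one. For Lipschitz risk functions on $\R^n$, a correction of the Gibbs distribution has bound $(\kappa_n+\delta)\beta R$, where $\kappa_1=2/\sqrt3$, $\kappa_2=\pi/\sqrt6$, $\kappa_3=4/3$, and $\kappa_n$ increases to $\sqrt2$. At every data distribution, its expected risk exceeds that of the Gibbs distribution by at most $K_\delta/\beta$, where $K_\delta$ depends on $\delta$ alone. A second algorithm, with constant $\sqrt2$, is private without any bound on the risk function or its gradient. Both constants are optimal in every dimension, while no rule that sees only the risk values can improve on $2$.
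\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A differentially private algorithm limits how fast its output probabilities can change when the data change \cite{dwork2006}. Ying \cite{ying} introduced \emph{tangent differential privacy}, which measures this rate at a given data distribution and in a chosen distance between distributions. For risk minimization in the Wasserstein-2 distance, Ying proved that the Gibbs distribution at inverse temperature $\beta$ has bound $2\beta R$. Here $R$ bounds the gradient of the risk in the data variable, for all outputs at once. This leaves open whether the same accuracy is possible with a smaller bound, and whether the condition on all outputs is needed.

We answer both questions. For Lipschitz risk functions on $\R^n$, the factor $2$ can be replaced by any number larger than
\begin{equation}\label{eq:kappa}
\kappa_n=\sup\left\{\E|Y-Y'| : Y,Y'\in\R^n \text{ i.i.d.},\ \E|Y|^2\le1\right\}<\sqrt2 .
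\end{equation}
The price is an additive $O(1/\beta)$ in expected risk, independent of the data, the dimension, and the output space (Theorem~\ref{thm:lip}). For general risk functions, we give an algorithm with constant $\sqrt2$ that is private at every data distribution. Its accuracy depends only on how the good outputs behave near the actual data (Theorem~\ref{thm:gen}). Neither constant can be lowered (Theorem~\ref{thm:lower}). In particular, with $m$ outputs and privacy bound $C$, the optimal excess risk for $R$-Lipschitz risk functions is $(\kappa_n+o(1))R\log m/C$ as $m\to\infty$. These results concern the tradeoff between privacy and accuracy, and we make no claim of computational efficiency.

{\bf Related work.} Sampling from the Gibbs distribution is the exponential mechanism of McSherry and Talwar \cite{mt}. Its factor $2$ carries over to metric and Lipschitz privacy \cite{cabp,khp} and is still the bound used in recent work \cite{gfs}. Among maps from scores to probabilities, the mechanism is optimal up to constant factors \cite{emmz}, and permute-and-flip \cite{ms} improves its expected error. Such rules use the data only through the risk values, and we show that none of them can lower the leading constant. The closest result to Theorem~\ref{thm:gen} is the generalized exponential mechanism of Raskhodnikova and Smith \cite{rs}. It charges each output its own global sensitivity, with leading constant $4$.

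Several of our tools are borrowed. Normalized Lipschitz envelopes of densities were used in \cite{bcsz} to extend private algorithms. There the normalization doubles the privacy bound, and most of our work goes into avoiding this loss. We use the regularization of Lasry and Lions \cite{ll} and Gaussian interpolation as in \cite{talagrand}. Scores defined by a distance in data space come from \cite{dl,ad,fdy}, and our lower bounds are packing arguments in the manner of \cite{ht}.

{\bf Contents.} Section~\ref{sec:tp} recalls the privacy notion and collects the geometric facts that we need. Section~\ref{sec:rm} constructs the algorithms and proves the upper and lower bounds. Section~\ref{sec:disc} lists some open questions.

\section{Tangent differential privacy}\label{sec:tp}

Let $\P$ be the set of distributions on $\R^n$ with finite second moment, and let $d_1\le d_2$ be the Wasserstein distances of orders one and two. The output space $W$ is a measurable space with a nonzero $\sigma$-finite reference measure $dw$. An algorithm $A$ assigns to each $p\in\P$ a probability density $Ap$ on $W$. We use the convention $\log0-\log0=0$.

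\begin{defn}\label{def:tdp}
$A$ satisfies tangent differential privacy at $p$ with bound $C$ if, as $p'\to p$,
\[
\|\log Ap'-\log Ap\|_{L^\infty}\le C\,d_2(p,p')+o(d_2(p,p')).
\]
\end{defn}

This is the metric form of the definition in \cite{ying} for the norm pair $(\dot H^{-1}(p),L^\infty)$. It does not presuppose that $\log\circ A$ is differentiable, and it bounds the tangent map by $C$ whenever that map exists. Since $(\P,d_2)$ is a geodesic space, having bound $C$ at every $p$ is equivalent to
\begin{equation}\label{eq:global}
Ap'\le e^{C d_2(p,p')}Ap\qquad\text{for all }p,p'\in\P.
\end{equation}
Both of our algorithms satisfy \eqref{eq:global}.

We represent distributions as laws of elements of the Hilbert space $H=L^2([0,1];\R^n)$, whose norm is written $\|\cdot\|$. Two standard facts are used \cite[Chapter 5]{cd}. First, $d_2(p,p')$ is the minimum of $\|y-y'\|$ over $y,y'$ with laws $p,p'$. Second, if $y$ and $y'$ have the same law, then $y'$ is a limit in $H$ of elements $y\circ T$, with $T$ an invertible measure-preserving map of $[0,1]$.

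Two points in a ball of radius $t$ can be at distance $2t$, but the average distance in a family of such points is smaller. We consider a norm $|\cdot|_*\le\|\cdot\|$ on $H$ and a number $\kappa\le\sqrt2$ such that
\begin{equation}\label{eq:pair}
\sum_{i,j}\lambda_i\lambda_j|y_i-y_j|_*\le\kappa\max_i\|y_i\|
\end{equation}
for every finite family $(y_i)$ in $H$ and every probability vector $(\lambda_i)$. Two choices will be needed.

\begin{example}\label{ex:1}
Take $|\cdot|_*=\|\cdot\|_{L^1}$ and $\kappa=\kappa_n$. For each $\omega\in[0,1]$, definition \eqref{eq:kappa} gives
\[
\sum_{i,j}\lambda_i\lambda_j|y_i(\omega)-y_j(\omega)|\le\kappa_n\Big(\sum_i\lambda_i|y_i(\omega)|^2\Big)^{1/2}.
\]
Integration in $\omega$ and the Cauchy--Schwarz inequality give \eqref{eq:pair}.
\end{example}

\begin{example}\label{ex:2}
Take $|\cdot|_*=\|\cdot\|$ and $\kappa=\sqrt2$. Then \eqref{eq:pair} follows from the Cauchy--Schwarz inequality and $\sum_{i,j}\lambda_i\lambda_j\|y_i-y_j\|^2\le2\sum_i\lambda_i\|y_i\|^2$.
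\end{example}

The extremizers in \eqref{eq:kappa} are known from the study of attractive--repulsive energies; see \cite{fm} and the references there. We include a short derivation.

\begin{lemma}\label{lem:kappa}
We have $\kappa_1=2/\sqrt3$ and $\kappa_2=\pi/\sqrt6$. For $n\ge3$, $\kappa_n=\E|\Theta-\Theta'|$, where $\Theta,\Theta'$ are independent and uniform on the unit sphere of $\R^n$. In particular, $\kappa_3=4/3$, $\kappa_n<\sqrt2$, and $\kappa_n\to\sqrt2$.
\end{lemma}

\begin{proof}
If $Y$ is real with quantile function $Q$, then
\[
\E|Y-Y'|=2\int_0^1(2u-1)Q(u)\,du\le\frac2{\sqrt3}(\E Y^2)^{1/2},
\]
with equality for a centered uniform variable. In the plane, $|z|=\frac\pi2\E|\langle z,\Theta\rangle|$. Applying the last bound in each direction and then Jensen's inequality gives $\kappa_2\le\frac\pi2\cdot\frac2{\sqrt3}\cdot\frac1{\sqrt2}$. Equality holds for a rescaled planar projection of a uniform point on the sphere of $\R^3$, because all its one-dimensional marginals have the same centered uniform law.

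For $n\ge3$, let $\varphi(|y|)=\E|y-\Theta|$. The Laplacian of this function is $(n-1)\E|y-\Theta|^{-1}$, which is positive and superharmonic. By the divergence theorem, $n\varphi'(t)/t$ is the average of the Laplacian over the centered ball of radius $t$, so it is positive and nonincreasing. Thus $\varphi(|y|)$ is concave and increasing in $|y|^2$. For $Y$ independent of $\Theta$ with $\E|Y|^2\le1$, we obtain $\E|Y-\Theta|\le\varphi(1)=\E|\Theta-\Theta'|$. The energy inequality $\E|Y-Y'|+\E|\Theta-\Theta'|\le2\E|Y-\Theta|$ \cite{sr} now gives $\E|Y-Y'|\le\E|\Theta-\Theta'|$. The remaining claims follow from $|\Theta-\Theta'|^2=2-2\langle\Theta,\Theta'\rangle$.
\end{proof}

\section{Risk minimization}\label{sec:rm}

Let the risk function $r(w,x)\ge0$ be jointly measurable and lower semicontinuous in $x$. The risk of $w$ under $p$ and the Gibbs distribution are
\[
L(w,p)=\int r(w,x)\,dp(x),\qquad (G_\beta p)(w)=\frac{e^{-\beta L(w,p)}}{\int e^{-\beta L(w',p)}dw'}.
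\]
The Wasserstein theorem of \cite[Section 3.2]{ying} bounds the tangent map of $\log\circ G_\beta$ at $p$ by $2\beta R$, provided that
\begin{equation}\label{eq:ying}
\|r(w,\cdot)\|_{\dot H^1(p)}=\Big(\int|\grad_xr(w,x)|^2dp(x)\Big)^{1/2}\le R\qquad\text{for all }w.
\end{equation}
For a smooth risk function, \eqref{eq:ying} holds at every $p$ exactly when each $r(w,\cdot)$ is $R$-Lipschitz.

The bound $2\beta R$ is approached when the risk of an unlikely output and the risks of the likely outputs move in opposite directions. Our plan is to raise the probability of such an output until its logarithm has a smaller slope. Inequality \eqref{eq:pair} will show that this adds only a bounded mass. A preliminary Gaussian perturbation makes the affected mass small, so that renormalizing costs almost no privacy.

\subsection{A correction of the Gibbs distribution}

Fix $(|\cdot|_*,\kappa)$ as in one of the two examples. The first lemma bounds the Shtarkov sum \cite{shtarkov} of a Gibbs family over a ball. The pointwise estimate would give only $e^{2t}$.

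\begin{lemma}\label{lem:mass}
Let $U_w:H\to\R$ be measurable in $w$ and $1$-Lipschitz for $|\cdot|_*$. Suppose that $Z(y)=\int e^{-U_w(y)}dw$ is finite, and let $q_y(w)=e^{-U_w(y)}/Z(y)$. Then, for $z\in H$, $t\ge0$, and $0<\eta\le1/2$,
\[
\int\sup_{\|y-z\|\le t}q_y(w)\,dw\le2e^{\kappa t},\qquad
\int\sup_{y\in H}q_y(w)e^{-(\kappa+\eta)\|y-z\|}\,dw\le\frac4\eta .
\]
\end{lemma}

\begin{proof}
The function $\log q_y(w)$ is $2$-Lipschitz in $y$ and $H$ is separable. By monotone convergence, it suffices to prove the first bound for a maximum over finitely many points $y_i$ of the ball. Partition $W$ into sets $W_i$ on which $q_{y_i}$ attains the maximum. Put $\nu_i=\int_{W_i}q_{y_i}$ and $N=\sum_i\nu_i$.

If $Z(y_i)\le Z(y_j)$, then $q_{y_i}\ge e^{-|y_i-y_j|_*}q_{y_j}$. Hence, for each $i$,
\[
1=\int q_{y_i}\ge\sum_{j:\,Z(y_j)\ge Z(y_i)}\nu_je^{-|y_i-y_j|_*}.
\]
Multiply by $\nu_i$ and sum. Every pair occurs in at least one order, so
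\[
N\ge\frac12\sum_{i,j}\nu_i\nu_je^{-|y_i-y_j|_*}\ge\frac12N^2e^{-\kappa t}.
\]
The last step uses Jensen's inequality and \eqref{eq:pair} for the points $y_i-z$ with weights $\nu_i/N$. This proves the first bound.

For the second, write $e^{-(\kappa+\eta)\|y-z\|}=(\kappa+\eta)\int_{\|y-z\|}^\infty e^{-(\kappa+\eta)t}dt$ and move the supremum inside this integral. The first bound then gives at most $2(\kappa+\eta)/\eta\le4/\eta$.
\end{proof}

Next, fix $\sigma>0$ and let $\xi$ be a jointly measurable centered Gaussian process on $H$ with $\E\,\xi(h)\xi(h')=\langle h,h'\rangle$. For $u:W\to\R$ with $\int e^{-u}<\infty$ and a measurable map $v$ from $W$ to the unit ball of $H$, define the probability density
\[
\Gamma(u,v)(w)=\E\,\Phi_w,\qquad \Phi_w=\frac{e^{-u_w+\sigma\xi(v_w)}}{\int e^{-u_{w'}+\sigma\xi(v_{w'})}dw'}.
\]
The denominator has finite expectation, so it is finite almost surely.

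\begin{lemma}\label{lem:gauss}
For every $w$,
\begin{equation}\label{eq:stab}
|\log\Gamma(u,v)(w)-\log\Gamma(u',v')(w)|\le2\sup_W|u-u'|+5\sigma^2\sup_W\|v-v'\|.
\end{equation}
Moreover, for every unit vector $e\in H$, the following function of $t\in\R$ is convex:
\[
\log\Gamma(u+t\langle v,e\rangle,v)(w)+\frac{t^2}{2\sigma^2}.
\]
\end{lemma}

\begin{proof}
Suppose first that $v$, $v'$, and $e$ lie in a finite-dimensional subspace. There $\xi$ is a standard Gaussian vector, and the bound $\Phi_w\le e^{2\sigma\|\xi\|}\Gamma(u,0)(w)$ justifies the differentiations below.

Changing $u$ to $u'$ changes $\log\Phi_w$ by at most $2\sup|u-u'|$. To change $v$, move it along the segment to $v'$ with constant velocity $\dot v$, and put $\zeta=\sup\|\dot v\|=\sup\|v-v'\|$. Let a bar denote the average over $W$ with density $\Phi$. Gaussian integration by parts gives
\[
\frac{d}{dt}\E\,\Phi_w=\sigma\,\E\big[\Phi_w\langle\xi,\dot v_w-\overline{\dot v}\rangle\big]
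=\sigma^2\,\E\Big[\Phi_w\Big(\langle v_w-\bar v,\dot v_w-\overline{\dot v}\rangle-\overline{\langle v-\bar v,\dot v\rangle}\Big)\Big].
\]
The first term in parentheses is at most $4\zeta$ in absolute value. The second is at most $\zeta$, since $\overline{\|v-\bar v\|^2}\le1$. This proves \eqref{eq:stab}.

Adding $t\langle v,e\rangle$ to $u$ is the same as translating $\xi$ by $-te/\sigma$. Therefore
\[
\Gamma(u+t\langle v,e\rangle,v)(w)=e^{-t^2/(2\sigma^2)}\,\E\big[\Phi_w\exp(-t\xi(e)/\sigma)\big],
\]
and the expectation is log-convex in $t$ by H\"older's inequality.

In general, let $P_k$ be the projections onto increasing finite-dimensional subspaces that contain $e$ and have dense union. When $v$ is replaced by $P_kv$, the numerator and denominator of $\Phi_w$ converge in $L^1$ to the original ones, so the ratios converge in probability. By Jensen's inequality, the ratios are at most $\Gamma(u,0)(w)\exp(\sigma\xi(P_k(v_w-v_0)))$, where $v_0=\int v\,\Gamma(u,0)$. They are thus bounded in $L^2$. Hence $\Gamma(u,P_kv)(w)\to\Gamma(u,v)(w)$, and both claims pass to the limit.
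\end{proof}

For the rest of the paper, fix $0<\delta\le1$ and set
\begin{equation}\label{eq:const}
\eta=\frac\delta{20},\qquad B=\frac{22}{\eta^3}\log\frac2\eta,\qquad K_\delta=\frac B\eta=O\Big(\delta^{-4}\log\frac2\delta\Big).
\end{equation}
The next result places any Gibbs family within a bounded R\'enyi divergence of a more private one.

\begin{proposition}\label{prop:main}
Let $U_w:\P\to\R$ be measurable in $w$ with $\int e^{-U_w(p)}dw<\infty$, and let $q_p(w)\propto e^{-U_w(p)}$. Suppose that all $U_w$ are $\alpha$-Lipschitz for $d_1$ and put $\kappa=\kappa_n$, or that all are $\alpha$-Lipschitz for $d_2$ and put $\kappa=\sqrt2$. Then there is an algorithm $A$ that satisfies \eqref{eq:global} with $C=(\kappa+12\eta)\alpha$ and
\begin{equation}\label{eq:renyi}
\int (Ap)^{1+\eta}q_p^{-\eta}\,dw\le e^{\eta B}\qquad\text{for every }p\in\P.
\end{equation}
\end{proposition}

\begin{proof}
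For $y\in H$, write $U_w(y)$ and $q_y$ for the values at the law of $y/\alpha$. Then $U_w$ is $1$-Lipschitz for the norm $|\cdot|_*$ of Example~\ref{ex:1} or Example~\ref{ex:2}. Set
\[
\sigma^2=\eta^{-2}\log(4/\eta^2),\qquad s=5\sigma^2/\eta,\qquad \tau=\eta\sigma^2 .
\]

\emph{Step 1: smoothing.} Consider the Lasry--Lions regularization
\[
V_w(y)=\sup_{z\in H}\inf_{z'\in H}\Big\{U_w(y+z+z')+\frac{\|z'\|^2}{4s}-\frac{\|z\|^2}{2s}\Big\}.
\]
The formula shows that $V_w$ is $1$-Lipschitz for $|\cdot|_*$ and that $|V_w-U_w|\le s$. By \cite{ll,aa}, $V_w$ is differentiable and its gradient $v_w=\grad V_w$ is $(1/s)$-Lipschitz. Also $\|v_w\|\le1$. Both $V_w$ and $v_w$ are measurable in $w$ because $H$ is separable. Define
\[
b_y=\Gamma(V(y),v(y)).
\]
By \eqref{eq:stab},
\begin{equation}\label{eq:b}
|\log b_y-\log\Gamma(V(y),v(z))|\le\eta\|y-z\|,\qquad b_y\le e^{3\|y-z\|}b_z,\qquad b_y\le e^{2s+5\sigma^2}q_y.
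\end{equation}

The purpose of smoothing is to make a steep slope of $\log b$ persist. Fix $w$, $y$, and a unit vector $e$, and let $\phi(h)=\log b_{y+he}(w)$. We claim that
\begin{equation}\label{eq:persist}
\frac{\phi(\tau)-\phi(0)}\tau\ge\frac{\phi(0)-\phi(-t)}t-4\eta\qquad\text{for }0<t\le\tau .
\end{equation}
Let $\psi(h)=\log\Gamma(V(y)+h\langle v(y),e\rangle,v(y))(w)$. By the convexity in Lemma~\ref{lem:gauss}, $\psi$ satisfies \eqref{eq:persist} with $4\eta$ replaced by $(t+\tau)/(2\sigma^2)\le\eta$. For $|h|\le\tau$, Taylor's formula and \eqref{eq:stab} give $|\phi(h)-\psi(h)|\le h^2/s+\eta|h|\le\frac32\eta|h|$. The claim follows.

\emph{Step 2: the envelope.} Let $\lambda=\kappa+7\eta<2$ and define
\[
f_z(w)=\sup_yb_y(w)e^{-\lambda\|y-z\|},\qquad g_z(w)=\sup_yb_y(w)e^{-(\kappa+2\eta)\|y-z\|},
\]
so that $b_z\le f_z\le g_z$. For fixed $z$ and almost every $\xi$, Lemma~\ref{lem:mass} applies to the functions $y\mapsto V_w(y)-\sigma\xi(v_w(z))$. Their Gibbs densities have expectation $\Gamma(V(y),v(z))$. A supremum of expectations is at most the expectation of the supremum, so the first bound in \eqref{eq:b} gives
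\begin{equation}\label{eq:g}
\int g_z\,dw\le4/\eta .
\end{equation}
The set where $g_z=\infty$ is null and does not depend on $z$, and we discard it. For the remaining $w$, the function $\log f_z(w)$ is $\lambda$-Lipschitz in $z$.

Let $I_z=\{w:f_z(w)>b_z(w)\}$. We show that $f_z\le e^{-\eta\tau}g_z$ on $I_z$. Fix $w\in I_z$ and take any $y$ with $b_y(w)e^{-\lambda t}>b_z(w)$, where $t=\|y-z\|>0$. If $t\ge\tau$, then
\[
g_z(w)\ge e^{5\eta t}b_y(w)e^{-\lambda t}\ge e^{\eta\tau}b_y(w)e^{-\lambda t}.
\]
If $t<\tau$, apply \eqref{eq:persist} in the direction $(y-z)/t$. The quotient on the right exceeds $\lambda$, so $y'=y+\tau(y-z)/t$ satisfies $b_{y'}(w)\ge e^{(\kappa+3\eta)\tau}b_y(w)$. Hence again
\[
g_z(w)\ge b_{y'}(w)e^{-(\kappa+2\eta)(t+\tau)}\ge e^{\eta\tau}b_y(w)e^{-\lambda t}.
\]
Taking the supremum over these $y$ proves the assertion. Since $e^{-\eta\tau}=\eta^2/4$, inequality \eqref{eq:g} gives
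\begin{equation}\label{eq:small}
\int_{I_z}f_z\,dw\le\eta .
\end{equation}

\emph{Step 3: normalization.} Put $N(z)=\int f_z\,dw\ge1$ and $a_z=f_z/N(z)$. We have $\int b_z=\int b_y=1$, $f_y\ge b_y$, and $f_z=b_z$ outside $I_z$. With $t=\|y-z\|$, it follows that
\begin{align*}
N(z)-N(y)&=\int\big[(f_z-b_z)-(f_y-b_y)\big]\,dw\\
&\le\int_{I_z}\big[(f_z-f_y)+(b_y-b_z)\big]\,dw\le\eta\big[(1-e^{-\lambda t})+(e^{3t}-1)\big].
\end{align*}
The last step uses \eqref{eq:b}, $b_z\le f_z$, and \eqref{eq:small}. Subdividing the segment from $y$ to $z$ shows that $N$ is $5\eta$-Lipschitz, and so is $\log N$. Therefore $\log a_z(w)$ is $(\kappa+12\eta)$-Lipschitz in $z$.

\emph{Step 4: comparison with $q$.} Since $(1+\eta)\lambda\ge(\kappa+2\eta)+3\eta$, we have
\[
(b_ye^{-\lambda t})^{1+\eta}\le\big(b_ye^{-(\kappa+2\eta)t}\big)\big(b_ye^{-3t}\big)^\eta\le g_zb_z^\eta,\qquad t=\|y-z\|.
\]
Thus $a_z^{1+\eta}\le f_z^{1+\eta}\le g_zb_z^\eta$. By \eqref{eq:b}, \eqref{eq:g}, and \eqref{eq:const},
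\[
\int a_z^{1+\eta}q_z^{-\eta}\,dw\le\frac4\eta\,e^{\eta(2s+5\sigma^2)}\le e^{\eta B}.
\]

\emph{Step 5: return to $\P$.} An invertible measure-preserving map $T$ defines a unitary operator $Qy=y\circ T$ with $U_w\circ Q=U_w$. Then $V_w\circ Q=V_w$ and $v_w(Qy)=Qv_w(y)$. The law of $\xi$ is invariant under $Q$, so $b_{Qy}=b_y$ and $a_{Qy}=a_y$. By continuity, $a_y$ depends only on the law of $y$. Set $Ap=a_{\alpha y}$ for any $y$ with law $p$. Step 3, applied to an optimal coupling, gives \eqref{eq:global}, and Step 4 gives \eqref{eq:renyi}.
\end{proof}

\subsection{Lipschitz risk functions}

We apply the correction at a slightly lower temperature. This allows a comparison with the actual risk of $G_\beta$ at each data distribution.

\begin{theorem}\label{thm:lip}
Suppose that $r(w,\cdot)$ is $R$-Lipschitz on $\R^n$ for every $w$ and that the normalizing integral of $G_\beta$ is finite. Then there is an algorithm $A$ that satisfies tangent differential privacy at every $p\in\P$ with bound $(\kappa_n+\delta)\beta R$, and
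\[
\int L(w,p)\,(Ap)(w)\,dw\le\int L(w,p)\,(G_\beta p)(w)\,dw+\frac{K_\delta}\beta\qquad\text{for every }p\in\P.
\]
\end{theorem}

\begin{proof}
Let $\beta'=(1+\eta)\beta$. The functions $U_w=\beta'L(w,\cdot)$ are $\beta'R$-Lipschitz for $d_1$, and their normalizing integral is finite because $r\ge0$. Proposition~\ref{prop:main} gives an algorithm with bound
\[
(\kappa_n+12\eta)(1+\eta)\beta R\le(\kappa_n+\delta)\beta R.
\]
Fix $p$ and write $L=L(\cdot,p)$. By \eqref{eq:renyi} and Jensen's inequality, $\KL(Ap\,\|\,G_{\beta'}p)\le B$. The variational formula for relative entropy, followed by Jensen's inequality, gives
\begin{align*}
\eta\beta\int L\,Ap\le B+\log\int e^{\eta\beta L}G_{\beta'}p
=B-\log\int e^{-\eta\beta L}G_\beta p\le B+\eta\beta\int L\,G_\beta p .
\end{align*}
Divide by $\eta\beta$.
\end{proof}

\begin{remark}
(a) The excess risk of $G_\beta$ grows with the output space. It can be close to $\log m/\beta$ for $m$ outputs, and it equals $k/(2\beta)$ for a nondegenerate quadratic risk on $W=\R^k$. The term $K_\delta/\beta$ does not grow. Our value of $K_\delta$ is very large, however, so the gain is asymptotic.

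(b) Some additive term is necessary. Take $n=1$, $W=\{-1,1\}$, and $r(w,x)=R|x-tw|$. By \eqref{eq:global}, an algorithm with bound $C$ chooses the wrong output with probability at least $e^{-Ct}/2$ at one of the point masses at $\pm t$. For $C<2\beta R$ and large $t$, this exceeds the error probability of $G_\beta$.
\end{remark}

\subsection{General risk functions}

We now drop every bound on $r$ and its gradient. Assume that the reference measure is a probability measure $\pi$, and let
\[
L_\rho(w,p)=\sup_{d_2(p,p')\le\rho}L(w,p')
\]
be the worst risk of $w$ near $p$. The following algorithm competes with any set of outputs of mass $e^{-D}$, evaluated by this robust risk.

\begin{theorem}\label{thm:gen}
Fix $C>0$, $D\ge0$, $0<\gamma<1$, and real levels $\ell_1\le\ell_2\le\cdots$. Put
\[
\rho_k=\frac{\sqrt2+\delta}{C}\Big(D+K_\delta\log\frac{2k}\gamma\Big).
\]
For every risk function, there is an algorithm $A$ that satisfies tangent differential privacy at every $p\in\P$ with bound $C$ and has the following property. For all $p$ and $k$, if
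\begin{equation}\label{eq:feas}
\pi\{w:L_{\rho_k}(w,p)\le\ell_k\}\ge e^{-D},
\end{equation}
then an output $w\sim Ap$ satisfies $L(w,p)\le\ell_k$ with probability at least $1-\gamma$.
\end{theorem}

\begin{proof}
Let $\alpha=C/(\sqrt2+\delta)$ and $\theta=\eta/(1+\eta)$. For each level, define
\[
h_j(w,p)=\min\Big(\rho_j,\ \inf\{d_2(p,p'):L(w,p')>\ell_j\}\Big),\qquad Z_j(p)=\int e^{\alpha h_j(w,p)}d\pi(w).
\]
The function $h_j$ is $1$-Lipschitz in $p$. It is measurable in $w$, because $\{p':L(w,p')>\ell_j\}$ is open and the infimum can be restricted to a countable dense subset of $\P$.

Let $A_j$ be the algorithm of Proposition~\ref{prop:main} for $U_w=-\alpha h_j(w,\cdot)$. Its privacy bound is $(\sqrt2+12\eta)\alpha$. If $L(w,p)>\ell_j$, then $h_j(w,p)=0$, so these outputs have Gibbs probability at most $1/Z_j(p)$. H\"older's inequality and \eqref{eq:renyi} give
\begin{equation}\label{eq:bad}
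\Pr_{w\sim A_jp}\big[L(w,p)>\ell_j\big]\le\big(e^B/Z_j(p)\big)^\theta .
\end{equation}

The level is chosen by a soft threshold test. Set
\[
c_j=\frac{\gamma}{4j^2}\big(Z_j(p)/e^B\big)^\theta,\qquad S_j=c_1+\dots+c_j,\qquad S_0=0,
\]
and draw $J\in\{1,2,\dots,\infty\}$ with
\[
\Pr[J=j]=\frac1{1+S_{j-1}}-\frac1{1+S_j}=\frac{c_j}{(1+S_{j-1})(1+S_j)},\qquad \Pr[J=\infty]=\frac1{1+S_\infty}.
\]
The algorithm samples from $A_Jp$ if $J<\infty$, and from $\pi$ otherwise. Both $\log c_j$ and $\log(1+S_j)$ are $\theta\alpha$-Lipschitz in $p$. Hence every term of the mixture satisfies \eqref{eq:global} with constant $(\sqrt2+12\eta+3\theta)\alpha\le C$, and so does their sum.

By \eqref{eq:bad} and $\Pr[J=j]\le c_j$, the probability that $J<\infty$ and $L(w,p)>\ell_J$ is at most $\sum_j\gamma/(4j^2)\le\gamma/2$. Under \eqref{eq:feas}, we have $Z_k(p)\ge e^{\alpha\rho_k-D}=(2k/\gamma)^{K_\delta}$. Since $K_\delta\ge B/\log2+3/\theta$, this gives
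\[
c_k\ge\frac\gamma{4k^2}\Big(\frac{2k}\gamma\Big)^3\ge\frac2\gamma .
\]
Thus $\Pr[J>k]=1/(1+S_k)\le\gamma/2$. Outside these two events, $L(w,p)\le\ell_J\le\ell_k$.
\end{proof}

\begin{remark}
(a) To compare with \cite{ying}, take $\pi$ uniform on $m$ outputs, $D=\log m$, $\ell_k=k/\beta$, and $C=(\sqrt2+\delta)\beta R$. Suppose that a \emph{single} output $w$ satisfies the inequality in \eqref{eq:ying} at $p$, and that $\grad_xr(w,\cdot)$ is $M$-Lipschitz. Taylor's formula along an optimal coupling gives $L_\rho(w,p)\le L(w,p)+R\rho+M\rho^2/2$. So \eqref{eq:feas} holds as soon as
\[
\ell_k\ge L(w,p)+\frac{\Lambda_k}\beta+\frac{M\Lambda_k^2}{2\beta^2R^2},\qquad \Lambda_k=\log m+K_\delta\log\frac{2k}\gamma .
\]
When $K_\delta\log(2k/\gamma)\ll\log m\ll\beta R^2/M$, this recovers the Gibbs guarantee $\log m/\beta$ to leading order. Nothing is required of the other outputs, and the privacy bound holds at all data distributions.

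(b) For countable $W$, the same proof works for any distance between distributions, with $2$ in place of $\sqrt2$. One takes $A_j$ to be the uncorrected Gibbs distribution. This also removes the boundedness condition from the total variation setting of \cite{ying}.
\end{remark}

\subsection{Lower bounds}

Let $W=\{1,\dots,m\}$, and denote the worst expected excess risk by
\[
\mathcal E(A,r)=\sup_{p\in\P}\Big(\E_{w\sim Ap}L(w,p)-\min_wL(w,p)\Big).
\]
We call $A$ \emph{score-based} if $Ap$ depends on $p$ only through the vector $(L(w,p))_{w\in W}$. The rule itself may depend on $r$. Examples are the Gibbs distribution with any temperature and reference measure, permute-and-flip, and the generalized exponential mechanism.

\begin{theorem}\label{thm:lower}
Fix $n\ge1$ and $C,R>0$. Let $A$ range over algorithms that satisfy tangent differential privacy with bound $C$ at every $p$, and let $m\to\infty$.
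\begin{enumerate}
\item[(a)] With the supremum over risk functions that are $R$-Lipschitz in $x$,
\[
\sup_r\inf_A\mathcal E(A,r)=(\kappa_n+o(1))\frac{R\log m}C .
\]
\item[(b)] If $A$ is required to be score-based, the same quantity is $(2+o(1))R\log m/C$.
\item[(c)] For fixed $\gamma$, uniform $\pi$, and $D=\log m$, the guarantee of Theorem~\ref{thm:gen} can hold for all risk functions only if $\rho_1\ge(\sqrt2-o(1))\log m/C$.
\end{enumerate}
\end{theorem}

\begin{proof}
With the counting measure as reference, $\mathcal E(G_\beta,r)\le\log m/\beta$. The upper bound in (b) follows by taking $\beta=C/(2R)$. For (a), use Theorem~\ref{thm:lip} with $\beta=C/((\kappa_n+\delta)R)$, and let $\delta\to0$ after $m\to\infty$.

For the lower bounds, put $t=(\log m-\log\log m)/C$. Suppose that $d_2(p_0,p_i)\le t$ for $1\le i\le m$. Some output $i$ has probability at most $1/m$ under $Ap_0$. For this $i$, \eqref{eq:global} gives
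\begin{equation}\label{eq:pack}
\Pr_{w\sim Ap_i}[w=i]\le e^{Ct}/m=1/\log m .
\end{equation}
We construct such distributions from a finitely supported random vector $Y\in\R^n$ with $\E|Y|^2\le1$. Let $\omega=(Y_1,\dots,Y_m)$ consist of independent copies of $Y$, and assign a point $z_\omega\in\R^n$ to each possible value of $\omega$. Let $p_0$ be the law of $z_\omega$ and $p_i$ the law of $z_\omega+tY_i$, so that $d_2(p_0,p_i)\le t$. If the points $z_\omega$ are far enough apart, then
\[
\dist(z_\omega+tY_i,\supp p_j)=t|Y_i-Y_j|\qquad\text{for all }\omega\text{ and }1\le i,j\le m.
\]

For (a), take $r(j,x)=R\dist(x,\supp p_j)$. Then $L(i,p_i)=0$ and $L(j,p_i)=Rt\,\E|Y-Y'|$ for $j\ne i$. By \eqref{eq:pack},
\[
\mathcal E(A,r)\ge(1-1/\log m)\,Rt\,\E|Y-Y'|.
\]
Finitely supported vectors approach the supremum in \eqref{eq:kappa}, as one sees by taking conditional expectations on finite partitions. This proves (a).

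For (c), let $Y$ be uniform on two opposite unit vectors and take $r(j,x)=\dist(x,\supp p_j)^2$. Then $L_\rho(i,p_i)\le\rho^2$, while $L(j,p_i)=2t^2$ for $j\ne i$. Suppose that $\rho_1<\sqrt2\,t$ and take $\ell_1=\rho_1^2$. Condition \eqref{eq:feas} holds at each $p_i$ with $k=1$, and $i$ is the only output with risk at most $\ell_1$. For large $m$, this contradicts \eqref{eq:pack}.

For (b), let $\chi:\R\to[0,\infty)^m$ be a polygonal path of constant $\ell^\infty$ speed $R$ that runs through every segment with endpoints in $\mathbb Q_{\ge0}^m$. Take $r(w,x)=\chi_w(x_1)$. Any two vectors $u,u'\in\mathbb Q_{\ge0}^m$ are the risk vectors of two point masses at distance $\|u-u'\|_\infty/R$. The output probabilities of a score-based algorithm at $u$ and $u'$ therefore differ by a factor of at most $\exp(C\|u-u'\|_\infty/R)$. Decrease $t$ by an arbitrarily small amount so that $Rt$ is rational. Compare $u=(Rt,\dots,Rt)$ with the vectors $u^i$ that equal $0$ at $i$ and $2Rt$ elsewhere. The argument for \eqref{eq:pack} gives $\mathcal E(A,r)\ge2Rt(1-1/\log m)$.
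\end{proof}

\begin{remark}
(a) The gain depends on the distance. Let $Y$ be a fixed vector of length $1/\epsilon$ with probability $\epsilon$, and zero otherwise. Then $d_1(p_0,p_i)\le t$ and $\E|Y-Y'|=2(1-\epsilon)$. So the constant $2$ is optimal for all algorithms when privacy is measured in $d_1$.

(b) Both accuracy theorems use information about the risk in a neighborhood of $p$. Condition \eqref{eq:ying} at $p$ alone is not enough to improve on $2$. To see this, let $n=2$ and choose distinct points $c_1,\dots,c_m\in[0,t/m]$. Let $\chi_i:\R\to[-1,1]$ be smooth, equal to $-1$ near $c_i$ and to $1$ near the other $c_j$. Take $r(i,x)=R\max(0,2t+x_2\chi_i(x_1))$. Then \eqref{eq:ying} holds at every point mass on the comb
\[
\big([0,t/m]\times\{0\}\big)\cup\big(\{c_1,\dots,c_m\}\times[0,t]\big).
\]
Suppose that $A$ has bound $C$ at these point masses. Integrating along the comb from the origin shows that, for some $i$, output $i$ has probability at most $e^{Ct(1+1/m)}/m=o(1)$ at the tip $(c_i,t)$. The excess risk there is at least $(2-o(1))R\log m/C$.
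\end{remark}

\section{Discussion}\label{sec:disc}

The factor $2$ in the privacy bound for entropic regularization is the best that can be obtained from the risk values alone. An algorithm that also uses the Wasserstein-2 geometry of the data lowers it to $\kappa_n$ for Lipschitz risk functions and to $\sqrt2$ for general ones, and these constants are optimal. Several questions remain open.
\begin{itemize}
\item The envelope in Proposition~\ref{prop:main} is a supremum over all data distributions. Can it be approximated efficiently, for instance for convex risk functions?
\item What is the true order of $K_\delta$, and from what size of $W$ does the improvement become appreciable?
\item Can the term $\log k$ in Theorem~\ref{thm:gen} be removed while keeping the constant $\sqrt2$?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{ad} H.~Asi and J.~C. Duchi, \emph{Near instance-optimality in differential privacy}, arXiv:2005.10630, 2020.

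\bibitem{aa} H.~Attouch and D.~Az\'e, \emph{Approximation and regularization of arbitrary functions in Hilbert spaces by the Lasry--Lions method}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 10 (1993), 289--312.

\bibitem{bcsz} C.~Borgs, J.~Chayes, A.~Smith, and I.~Zadik, \emph{Private algorithms can always be extended}, arXiv preprint, 2018.

\bibitem{cd} R.~Carmona and F.~Delarue, \emph{Probabilistic Theory of Mean Field Games with Applications I}, Springer, 2018.

\bibitem{cabp} K.~Chatzikokolakis, M.~E. Andr\'es, N.~E. Bordenabe, and C.~Palamidessi, \emph{Broadening the scope of differential privacy using metrics}, Privacy Enhancing Technologies Symposium, 2013.

\bibitem{dl} C.~Dwork and J.~Lei, \emph{Differential privacy and robust statistics}, ACM Symposium on Theory of Computing, 2009.

\bibitem{dwork2006} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, \emph{Calibrating noise to sensitivity in private data analysis}, Theory of Cryptography Conference, 2006, 265--284.

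\bibitem{emmz} A.~Epasto, M.~Mahdian, V.~Mirrokni, and M.~Zampetakis, \emph{Optimal approximation--smoothness tradeoffs for soft-max functions}, arXiv:2010.11450, 2020.

\bibitem{fdy} J.~Fang, W.~Dong, and K.~Yi, \emph{Shifted inverse: A general mechanism for monotonic functions under user differential privacy}, ACM Conference on Computer and Communications Security, 2022.

\bibitem{fm} R.~L. Frank and R.~W. Matzke, \emph{Minimizers for an aggregation model with attractive--repulsive interaction}, Arch. Ration. Mech. Anal. 249 (2025).

\bibitem{gfs} A.~Goldberg, G.~Fanti, and N.~B. Shah, \emph{Smooth partial lotteries for stable randomized selection}, arXiv:2605.20069, 2026.

\bibitem{ht} M.~Hardt and K.~Talwar, \emph{On the geometry of differential privacy}, ACM Symposium on Theory of Computing, 2010.

\bibitem{khp} F.~Koufogiannis, S.~Han, and G.~J. Pappas, \emph{Optimality of the Laplace mechanism in differential privacy}, arXiv:1504.00065, 2015.

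\bibitem{ll} J.-M. Lasry and P.-L. Lions, \emph{A remark on regularization in Hilbert spaces}, Israel J. Math. 55 (1986), 257--266.

\bibitem{ms} R.~McKenna and D.~Sheldon, \emph{Permute-and-flip: A new mechanism for differentially private selection}, Advances in Neural Information Processing Systems 33, 2020.

\bibitem{mt} F.~McSherry and K.~Talwar, \emph{Mechanism design via differential privacy}, IEEE Symposium on Foundations of Computer Science, 2007, 94--103.

\bibitem{rs} S.~Raskhodnikova and A.~Smith, \emph{Efficient Lipschitz extensions for high-dimensional graph statistics and node private degree distributions}, arXiv:1504.07912, 2015.

\bibitem{shtarkov} Y.~M. Shtarkov, \emph{Universal sequential coding of single messages}, Problems of Information Transmission 23 (1987), 175--186.

\bibitem{sr} G.~J. Sz\'ekely and M.~L. Rizzo, \emph{Energy statistics: A class of statistics based on distances}, J. Statist. Plann. Inference 143 (2013), 1249--1272.

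\bibitem{talagrand} M.~Talagrand, \emph{Mean Field Models for Spin Glasses, Volume I}, Springer, 2011.

\bibitem{ying} L.~Ying, \emph{Tangent differential privacy}, arXiv preprint, June 2024.

\end{thebibliography}

\end{document}
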